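\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\mathsf{T}}
\DeclareMathOperator{\sgn}{sgn}

\title[Halfspace depth and symmetric copulas]{Halfspace depth can be blind to any symmetric copula with a positive density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For any finite family of radially symmetric copulas with positive densities, we construct a marginal distribution under which all of them have the same halfspace depth. To hide an open set of Gaussian copulas in this way, a symmetric, continuous, fully supported marginal needs tails heavier than $\exp(-(\log\log t)^2)$ along a sequence, and the exponent $2$ is optimal. We also prove that two distributions in $\R^d$ with the same depth differ on a halfspace by at most $(d-1)/(d+1)$, and that this bound is attained.
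\end{abstract}

\maketitle

Let $X\sim P$ be a random vector in $\R^d$, $d\ge2$. The halfspace depth of \citet{Tukey1975} assigns to a point $x\in\R^d$ the number
\[ D(x;P)=\inf_{u\ne0}\PP\left(u\tr X\le u\tr x\right). \]
Its contours are commonly read as a picture of the location, spread and dependence of the coordinates of $X$. For a survey see \citet{NSW2019}.

The depth determines empirical measures \citep{SR1999}, and distributions with smooth depth contours \citep{KZ2010,NSW2019}. \citet{Nagy2021} showed that it does not determine all distributions. His counterexample consists of two $\alpha$-symmetric laws with a common $1/2$-stable marginal distribution function $F$. Only one of them has independent coordinates, yet both satisfy
\begin{equation}\label{cube}
D(x;P)=F\left(-\|x\|_\infty\right)\quad\mbox{for all }x\in\R^d.
\end{equation}
The computation, which goes back to \citet{MT1994} and \citet{CT2004}, uses that all projections $u\tr X$ have the same law up to scale. Later, \citet{Nagy2020} found two mutually singular measures of different total masses with the same depth, one of them carried by the coordinate axes; see also \citet[Example~2]{LN2022}.

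In this note we ask how far such examples can be pushed. Theorem~\ref{main} shows that the special structure of the projections is not needed. Any finitely many centrally symmetric distributions with positive densities acquire the same depth after suitable increasing transformations of their coordinates. Theorem~\ref{gauss} finds the price of this, in terms of tails, for Gaussian dependence. Theorem~\ref{distance} gives the largest possible difference between the halfspace probabilities of two distributions with the same depth.

A copula $C$ is the law of a random vector $U$ in $[0,1]^d$ with uniform marginals. It is (radially) \emph{symmetric} if $(1,\dots,1)\tr-U\sim C$. We call $C$ \emph{regular} if it is symmetric and absolutely continuous, and its support contains the centres of the $2d$ facets of $[0,1]^d$. Every symmetric copula with a positive density is regular, in particular the independence copula $\Pi$ and all non-degenerate Gaussian and Student copulas. Let $\mathcal F$ be the set of continuous, strictly increasing distribution functions on $\R$ with $F(-t)=1-F(t)$. For $F\in\mathcal F$, denote by $P_{C,F}$ the law of $X=(F^{-1}(U_1),\dots,F^{-1}(U_d))\tr$.

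\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] Let $\mathcal C$ be a family of regular copulas that is finite or, more generally, compact in total variation. There is an absolutely continuous $F\in\mathcal F$ such that $P_{C,F}$ satisfies \eqref{cube} for every $C\in\mathcal C$.
\item[(ii)] Let $M\ge1$, $0<\beta\le1/(8d^2M^2)$, and let $F\in\mathcal F$ be given by $F(-t)=1/(2+2t^\beta)$ for $t\ge0$. Then $P_{C,F}$ satisfies \eqref{cube} for every symmetric copula $C$ with a density between $1/M$ and $M$.
\end{enumerate}
\end{theorem}

For instance, one marginal distribution gives all bivariate Gaussian copulas with correlations in $[-0.99,0.99]$ exactly the same depth.

\begin{proof}
Let $C$ be symmetric and absolutely continuous, $F\in\mathcal F$ and $X\sim P_{C,F}$. Then $X$ is symmetric about the origin, and hyperplanes have probability zero. We first show that \eqref{cube} is equivalent to
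\begin{equation}\label{peak}
\PP\left(|u\tr X|\le t\|u\|_1\right)\le\PP\left(|X_1|\le t\right)\quad\mbox{for all }u\ne0,\ t>0.
\end{equation}
By symmetry, \eqref{peak} says that $\PP(u\tr X\le-t\|u\|_1)\ge F(-t)$, which is automatic for $t=0$. Since $u\tr x\ge-\|x\|_\infty\|u\|_1$, this gives $D(x;P_{C,F})\ge F(-\|x\|_\infty)$. The coordinate halfspaces give the opposite inequality. Conversely, \eqref{peak} follows from \eqref{cube} at the point with coordinates $-t\sgn u_i$.

Fix $u$ and $t$. After scaling $u$ and relabelling the coordinates, $1=|u_1|\ge|u_2|\ge\dots\ge|u_d|$. We may assume $u_2\ne0$. The index $j$ will always run over those $j\ge2$ for which $u_j\ne0$. Put
\[ Y_i=u_iX_i/t,\qquad A_i=\log|X_i|,\qquad a=\log t,\qquad b_j=a-\log|u_j|. \]
Thus $b_j\ge b_2\ge a$, $|Y_1|=e^{A_1-a}$ and $|Y_j|=e^{A_j-b_j}$. The events in \eqref{peak} are
\[ B=\left\{|Y_1+\dots+Y_d|\le\|u\|_1\right\},\qquad B_0=\left\{|Y_1|\le1\right\}, \]
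and we need $\PP(B\setminus B_0)\le\PP(B_0\setminus B)$. Events are identified with subsets of $[0,1]^d$, so that $\Pi(\cdot)$ is their probability under independence.

The marginal $F$ is determined by the distribution function $G$ of $A_1$. We shall take $G$ with a density $g$ such that
\begin{equation}\label{g}
0<g\le1,\quad g\mbox{ is even and non-increasing on }[0,\infty),\quad\log g\mbox{ is $\tfrac12$-Lipschitz}.
\end{equation}
The density of $Y_1$ is $g(a+\log|y|)/(2|y|)$, which is at most $g(a)/2$ for $|y|\ge1$. On the same set, the density of $Y_j$ is at most $g(b_j)/2$. Given the other coordinates, $B\setminus B_0$ confines $Y_1$ to a subset of $\{|y|>1\}$ of length at most $\min\{2d,\sum_j(2|u_j|+|Y_j|)\}$. Hence
\begin{equation}\label{cond}
\Pi\left(B\setminus B_0\mid X_2,\dots,X_d\right)\le g(a)\min\Big\{d,\ \sum_j\left(|u_j|+|Y_j|/2\right)\Big\}.
\end{equation}

(i) We claim that
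\begin{equation}\label{loss}
\Pi(B\setminus B_0)\le2d^2g(m),\quad\mbox{where }m=\max\{|a|,|b_2|\}.
\end{equation}
If $m=|a|$, this follows from \eqref{cond}. Otherwise $m=b_2>0$, and so $g(b_j)\le g(m)$. Given the other coordinates, $B$ confines $Y_j$ to an interval of length at most $2d$. Thus $\Pi(B,\ |Y_j|>1)\le dg(b_j)$. On the event that all $|Y_j|\le1$, we use \eqref{cond} with
\[ g(a)|u_j|=g(a)e^{a-b_j}\le g(b_j),\qquad\EE\left[|Y_j|;|Y_j|\le1\right]=\int_0^\infty e^{-y}g(b_j-y)\,dy\le2g(b_j). \]
The total is at most $(d-1)(d+2)g(m)$, and \eqref{loss} follows.

The constant in \eqref{loss} does not depend on $g$, so we can now fit $g$ to $\mathcal C$. Let $V_i=|2U_i-1|=G(A_i)$. For $0<s\le1/2$ set
\[ \gamma(s)=\min_{C\in\mathcal C}\ \min_{1\le l\le d}C\left(V_l>1-s,\ V_i<s\mbox{ for all }i\ne l\right). \]
This non-decreasing function does not depend on $G$, and it is positive by regularity and compactness. A compact set of densities is uniformly integrable. Therefore there is a non-decreasing $\delta\colon(0,1/2]\to(0,1]$ such that every Borel set of $\Pi$-measure at most $\delta(s)$ has $C$-measure at most $\gamma(s)$, for all $C\in\mathcal C$. Define $G$ by
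\[ G'=\omega\left(\min\{G,1-G\}\right),\quad G(0)=\frac12,\quad\mbox{where }\omega(s)=\frac1{2d^2}\int_0^s\delta\left(\frac r{2d}\right)dr. \]
The function $\omega$ is increasing and $\frac12$-Lipschitz, and it vanishes only at $0$. Hence $G$ is an increasing bijection from $\R$ onto $(0,1)$ with $G(-y)=1-G(y)$. Its density satisfies $|g'|\le g/2$ almost everywhere, and \eqref{g} holds.

Take $s=G(-m)/(2d)$. By \eqref{loss}, $\Pi(B\setminus B_0)\le2d^2\omega(G(-m))\le\delta(s)$, and thus $C(B\setminus B_0)\le\gamma(s)$. Next, \eqref{g} gives $G(y-c)\ge e^{-c/2}G(y)$ for $c\ge0$, so that $s\le G(-m-\log(2d))$. Consequently, if $V_2>1-s$ and $V_i<s$ for all $i\ne2$, then $|Y_2|>2d$ and $|Y_i|<1$ for all $i\ne2$. In that case $B_0$ occurs and $B$ does not. Hence $C(B_0\setminus B)\ge\gamma(s)$, which proves \eqref{peak}.

(ii) Here $G(y)=1/(1+e^{-\beta y})$. With $\bar G=1-G$, the density $g=\beta G\bar G$ satisfies \eqref{g}, and $\bar G(y-c)\le e^{\beta c}\bar G(y)$ for $c\ge0$. It follows that
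\[ \bar G(a)|u_j|\le\bar G(b_2),\qquad\EE\min\{1,|Y_j|\}=\int_0^\infty e^{-y}\bar G(b_j-y)\,dy\le2\bar G(b_2). \]
The minimum in \eqref{cond} is at most $\sum_j(|u_j|+d\min\{1,|Y_j|\})$. Therefore
\[ \Pi(B\setminus B_0)\le2d^2\beta\,G(a)\bar G(b_2). \]
If $|Y_2|>d$, then $B$ fails for at least one of the two signs of $Y_2$. Thus
\[ \Pi(B_0\setminus B)\ge\tfrac12G(a)\bar G(b_2+\log d)\ge\tfrac14G(a)\bar G(b_2). \]
By the choice of $\beta$, we get $C(B\setminus B_0)\le M\Pi(B\setminus B_0)\le\Pi(B_0\setminus B)/M\le C(B_0\setminus B)$.
\end{proof}

Inequality \eqref{peak} says that averaging increases the spread. This effect of infinite means is known for independent symmetric stable variables \citep{Ibragimov2009}. One-sided versions, with non-negative weights, are studied by \citet{CEW2025} under a negative dependence condition, and by \citet{CLW2026}. For the depth, the weights must be allowed all signs, so the summands can cancel.

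By part (ii), power tails suffice if the copula density is bounded away from zero and infinity. For Gaussian copulas, cancellation forces much heavier tails. Write $P_{R,F}$ for $P_{C,F}$ when $C$ is the Gaussian copula with a positive definite correlation matrix $R$.

\begin{theorem}\label{gauss}
\begin{enumerate}
\item[(i)] Let $F\in\mathcal F$. Suppose that the depth of $P_{R,F}$ is the same for all $R$ in a non-empty open set of positive definite correlation matrices, or that $P_{R,F}$ satisfies \eqref{cube} for a single $R$ other than the identity. Then
\[ \liminf_{t\to\infty}\frac{-\log F(-t)}{(\log\log t)^2}=0. \]
In particular, $F$ has no finite absolute moment of any positive order.
\item[(ii)] For every compact set $\mathcal R$ of positive definite correlation matrices there is $F\in\mathcal F$ such that $P_{R,F}$ satisfies \eqref{cube} for all $R\in\mathcal R$, and
\[ -\log F(-t)\sim\frac12\left(\frac{\log\log t}{\log\log\log t}\right)^2\quad\mbox{as }t\to\infty. \]
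\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $X_i=h(Z_i)$, where $Z\sim N(0,R)$ and $h=F^{-1}\circ\Phi$.

(i) We begin by showing that the first assumption implies the second. As hyperplanes are null sets, the common depth $D$ is continuous and the infimum defining it is attained. Also $D(0)=1/2$. For $t>0$, the set $D_t=\{D\ge F(-t)\}$ is therefore a convex body inside $[-t,t]^d$ with $0$ in its interior, and $D=F(-t)$ on its boundary.

Let $x$ be a boundary point at which $D_t$ has a unique supporting hyperplane $\{y\colon u\tr y=1\}$. Since $P_{R,F}$ has full support, all interior points of a halfspace attaining $D(x)$ have depth less than $F(-t)$. That halfspace must thus be $\{y\colon u\tr y\ge1\}$. So $\PP(u\tr X\ge1)=F(-t)$ for all $R$ in the open set. The left-hand side is the $N(0,R)$-measure of a fixed Borel set, hence real-analytic in $R$, and the equality extends to all positive definite correlation matrices.

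Now let $R\to\sigma\sigma\tr$ with $\sigma\in\{-1,1\}^d$. We obtain $\PP((u\tr\sigma)X_1\ge1)=F(-t)$, that is, $|u\tr\sigma|=1/t$ for every $\sigma$. Taking the maximum and the mean square over $\sigma$ gives $\|u\|_1=\|u\|_2=1/t$. Thus $u$ has only one non-zero coordinate, equal to $\pm1/t$. A convex body is the intersection of its supporting halfspaces at the points where these are unique \citep[Theorem~18.8]{Rockafellar1970}. Hence $D_t=[-t,t]^d$, and \eqref{cube} holds throughout the open set.

We may therefore assume \eqref{peak} and, after relabelling and a change of sign, that $\rho=R_{12}>0$. The $C^2$ function $w(x)=(1-x^2)_+^3$ is a mixture of indicators of intervals $[-t,t]$. For $0<\varepsilon\le1$, \eqref{peak} thus gives $\EE\Delta\le0$, where
\[ \Delta=\frac12w\left(\frac{X_1+\varepsilon X_2}{1+\varepsilon}\right)+\frac12w\left(\frac{X_1-\varepsilon X_2}{1+\varepsilon}\right)-w(X_1). \]
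If $|X_1|>1$, then $\Delta\ge0$, and $\Delta\ge w(1/2)/2$ when also $|X_1-\varepsilon X_2|\le1/2$. If $|X_1|\le1$, we use Taylor's formula, by which
\[ \Delta\ge\left[w\left(\frac{X_1}{1+\varepsilon}\right)-w(X_1)\right]-K_0\min\{1,\varepsilon^2X_2^2\} \]
for an absolute constant $K_0$. The bracket is non-negative, and it exceeds a positive multiple of $\varepsilon$ when $X_1\in[1/4,1/2]$. Hence, with $K_1$ independent of $\varepsilon$,
\begin{equation}\label{necessary}
\varepsilon+\PP\left(X_1>1,\ |X_1-\varepsilon X_2|\le\tfrac12\right)\le K_1\,\EE\left[\min\{1,\varepsilon^2X_2^2\};|X_1|\le1\right].
\end{equation}

Put $z_n=h^{-1}(2^n)$ and
\[ N_n=\PP\left(X_2>2^n,\ |X_1|\le1\right),\qquad S_n=4^{-n}\EE\left[X_2^2;\ 0<X_2\le2^n,\ |X_1|\le1\right]. \]
Fix an integer $k\ge1$, and take $\varepsilon=2^{k-n}$ with $n\ge k$. By symmetry, the expectation in \eqref{necessary} is at most $2\cdot4^k(S_n+N_n)$. For $X_2\in(2^n,2^{n+1}]$, the interval $I=[\varepsilon X_2-\frac12,\varepsilon X_2+\frac12]$ lies in $[2^k-\frac12,2^{k+1}+\frac12]$. In particular, the length of $h^{-1}(I)$ is bounded below uniformly in $n$ and $X_2$. Given $Z_2=z$, the density of $Z_1$ at $s$ is proportional to $\exp((\rho zs-s^2/2)/(1-\rho^2))$. So, for $z\in(z_n,z_{n+1}]$,
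\[ \frac{\PP(X_1\in I\mid Z_2=z)}{\PP(|X_1|\le1\mid Z_2=z)}\ge c\,e^{\kappa z_n},\qquad\kappa=\frac{\rho\left(h^{-1}(2^k-\frac12)-h^{-1}(1)\right)}{1-\rho^2}>0, \]
with $c>0$ independent of $n$. Now \eqref{necessary} yields a constant $K_2$, independent of $n$, such that
\[ 2^{-n}\le K_2(S_n+N_n),\qquad N_n-N_{n+1}\le\eta_n(S_n+N_n),\quad\mbox{where }\eta_n=K_2e^{-\kappa z_n}. \]
Directly from the definitions, $S_{n+1}\le S_n/4+N_n-N_{n+1}$.

Choose $n_0\ge k$ with $\eta_n\le1/16$ for $n\ge n_0$. If we had $S_n>N_n$ for all $n\ge n_0$, then $S_{n+1}\le\frac38S_n$ for these $n$, contradicting $2^{-n}\le2K_2S_n$. So $S_n\le N_n$ for some $n\ge n_0$. This inequality persists, because it implies $S_{n+1}\le\frac38N_n\le\frac78N_n\le N_{n+1}$. Hence $N_{n+1}\ge(1-2\eta_n)N_n>0$ for all large $n$. Since $N_n\to0$, the series $\sum_ne^{-\kappa z_n}$ diverges.

By the choice of $k$ we can make $\kappa$ arbitrarily large. Therefore $\liminf z_n/\log n=0$. As $-\log F(-2^n)=-\log\Phi(-z_n)\sim z_n^2/2$, part (i) follows.

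(ii) For a constant $\Lambda\ge2$, to be chosen, define on $(0,\infty)$
\[ \psi(z)=(1+z)^z,\qquad\lambda(z)=\Lambda\left(1/z+\psi(z)\right),\qquad\ell(z)=\int_1^z\lambda(y)\,dy. \]
Then $\ell$ maps $(0,\infty)$ onto $\R$. Let $h$ be the odd function equal to $e^{\ell}$ on $(0,\infty)$, and let $F=\Phi\circ h^{-1}$. Since $\log\ell(z)\sim z\log z$ as $z\to\infty$, the tails of $F$ are as stated. We verify \eqref{peak} in the notation of the proof of Theorem~\ref{main}, where now $A_i=\ell(|Z_i|)$. The sign $\lesssim$ hides constants that depend only on $d$ and on a positive lower bound $v$ for the eigenvalues of the matrices in $\mathcal R$. In particular, they do not depend on $\Lambda$, $u$ or $t$.

Let $W$ be normal with any mean and with variance in $[v,1]$, and let $z>0$. The density of $|W|$ on $[z,\infty)$ is at most $L(z)\PP(|W|>z)$, where $L(z)=K(1+z)$ and $K\ge1$ depends only on $v$. Indeed, if $|\EE W|\ge z$, the probability is at least $1/2$. Otherwise, use the bound $\varphi(y)\le(1+y)\Phi(-y)$, $y\ge0$. This applies to $Z_j$ given any set of the other coordinates. Under any such conditioning, therefore,
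\begin{equation}\label{hazard}
\mbox{the density of $A_j$ on $[b,\infty)$ is at most }\tau(b)\,\PP(A_j>b\mid\cdot\,),
\end{equation}
where $\tau(b)=L(z)/(\Lambda\psi(z))\lesssim1/\Lambda$ with $z=\ell^{-1}(b)$. Take $\Lambda$ so large that $\tau\le1/2$.

Fix $j$, and put $\Gamma(b)=\PP(A_1\le a,\ A_j>b)$. Let $g$ be the density of $A_1$, and let $p_b(\alpha)=g(\alpha)\PP(A_j>b\mid A_1=\alpha)$. We need three estimates:
\begin{align}
\Gamma(b)&\le e^{(b_j-b)/2}\,\Gamma(b_j)&&\mbox{for }b\le b_j,\label{e1}\\
g(\alpha)&\lesssim\Lambda^{-1}e^{(\alpha-a)/2}\,\Gamma(a)&&\mbox{for }\alpha\ge a,\label{e2}\\
\tau(b)p_b(\alpha)&\lesssim\Lambda^{-1}e^{(\alpha-a)/2}\,\Gamma(b)&&\mbox{for }\alpha,b\ge a.\label{e3}
\end{align}
The first holds because $-\Gamma'\le\Gamma/2$ by \eqref{hazard}. For the other two, write $a=\ell(r)$, $\alpha=\ell(s)$ and $b=\ell(z)$, so that $r\le\min\{s,z\}$. As $\Lambda\ge2$,
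\begin{equation}\label{growth}
e^{(\alpha-a)/2}\ge\frac sr\exp\int_r^s\psi(y)\,dy.
\end{equation}

The event $r<Z_j<r+1/(1+r)$ has probability $\gtrsim\varphi(r)/(1+r)$. On it, the conditional mean of $Z_1$ given $Z_j$ is within distance $1$ of $[-r,r]$, so $\PP(|Z_1|\le r\mid Z_j)\gtrsim r/(1+r)$. Hence $\Gamma(a)\gtrsim\varphi(r)r/(1+r)^2$. Since $\lambda(s)\gtrsim\Lambda(1+s)^2/s$, we get
\[ g(\alpha)=2\varphi(s)/\lambda(s)\lesssim\Lambda^{-1}(s/r)\Gamma(a). \]
With \eqref{growth}, this is \eqref{e2}.

Next, $p_b(\alpha)=q(s)/\lambda(s)\le sq(s)$, where $q(y)=2\varphi(y)\PP(|Z_j|>z\mid Z_1=y)$. The derivative of this conditional probability in $y$ is bounded by the conditional density of $|Z_j|$ at $z$. Thus $(\log q)'\le L$ on $(0,\infty)$, with $L=L(z)$. It follows that $q(s)\le q(r)e^{L(s-r)}$ and
\[ \Gamma(b)=\int_0^rq(y)\,dy\ge q(r)\frac{1-e^{-Lr}}L\ge\frac{rq(r)}{1+Lr}. \]
By \eqref{growth},
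\[ p_b(\alpha)\le(1+Lz)\,\frac sr\,e^{L(s-r)}\,\Gamma(b)\le(1+Lz)\exp\left(\int_0^\infty(L-\psi(y))_+\,dy\right)e^{(\alpha-a)/2}\,\Gamma(b). \]
The last integral is at most $L\psi^{-1}(L)$, which is $o(z\log z)$ as $z\to\infty$. Hence $L(1+Lz)\exp(L\psi^{-1}(L))/\psi(z)$ is bounded in $z>0$, and \eqref{e3} follows.

Now let $Y^*=\max_j|Y_j|$ and $\Gamma^*=\PP(B_0,\ Y^*>1)$. For each $j$, the corresponding function $\Gamma$ satisfies $\Gamma(b_j)\le\Gamma^*$. Moreover,
\begin{equation}\label{split}
\PP(B)-\PP(B_0)\le\PP(B,\ Y^*>1)+\PP(B\setminus B_0,\ Y^*\le1)-\Gamma^*.
\end{equation}
It suffices to show that the two probabilities on the right are $\lesssim\Gamma^*/\Lambda$.

On $B\cap\{Y^*=|Y_j|>1\}$ we have $|Y_j|\ge\max\{1,|Y_1|\}/(2d)$. Given the other coordinates, $Y_j$ is confined to an interval of length at most $2d$. So $A_j$ is confined to a subset of $(b_j,\infty)$ of measure at most $4d^2\min\{1,e^{a-A_1}\}$. By \eqref{hazard} and \eqref{e3}, this event has probability at most
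\[ 4d^2\tau(b_j)\left(\Gamma(b_j)+\int_a^\infty e^{a-\alpha}p_{b_j}(\alpha)\,d\alpha\right)\lesssim\Gamma(b_j)/\Lambda. \]

On $(B\setminus B_0)\cap\{Y^*\le1\}$ we have $0<A_1-a\le|Y_1|-1\le\sum_j(|u_j|+|Y_j|)$. Hence, for some $j$,
\[ A_j\le b_j\quad\mbox{and}\quad0<A_1-a\le2d\exp\left(\max\{a,A_j\}-b_j\right)\le2d. \]
By \eqref{hazard}, the joint density of $(A_1,A_j)$ at $(\alpha,b)$ is at most $\tau(b)p_b(\alpha)$. We use \eqref{e2} where $A_j\le a$, \eqref{e3} where $A_j>a$, and then \eqref{e1}. The probability of the last event is thus
\[ \lesssim\frac1\Lambda\left(e^{a-b_j}\Gamma(a)+\int_a^{b_j}e^{b-b_j}\Gamma(b)\,db\right)\le\frac{3\Gamma(b_j)}\Lambda. \]
Summing over $j$, we see that the right-hand side of \eqref{split} is non-positive once $\Lambda$ is large enough in terms of $d$ and $v$.
\end{proof}

Finally, we bound the disagreement in any counterexample to the characterization conjecture. The bound requires no assumptions on the distributions.

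\begin{theorem}\label{distance}
Let $P$ and $Q$ be probability distributions in $\R^d$ with the same depth. For every halfspace $H$,
\[ P(H)\le d\,Q(H)\qquad\mbox{and}\qquad|P(H)-Q(H)|\le\frac{d-1}{d+1}. \]
There are $P$, $Q$ and $H$ for which both are equalities. If $P$ and $Q$ are symmetric about the origin, then $|P(H)-Q(H)|\le(d-1)/(2d)$. This constant is also optimal, even among absolutely continuous distributions with the same univariate marginals.
\end{theorem}

\begin{proof}
Halfspaces may be open or closed. Write $D$ for the common depth, and put $m=\sup D$ and $m(H)=\sup_HD\le\min\{P(H),Q(H)\}$. The centerpoint theorem \citep{Rado1946} states that $m\ge1/(d+1)$. A variant of its usual proof shows that
\begin{equation}\label{helly}
\max\{P(H),Q(H)\}\le d\,m(H)\quad\mbox{if }m(H)<m.
\end{equation}
Indeed, take $\alpha$ and $z$ with $m(H)<\alpha<D(z)$, and a compact convex set $K\subset H$. Then $K$ is covered by finitely many open halfspaces of $P$-mass less than $\alpha$. Their complements and $K$ have no common point. By Helly's theorem, some $d+1$ or fewer of these sets have no common point. As all the complements contain $z$, one of these sets is $K$. Hence $P(K)\le d\alpha$. Letting $K\uparrow H$ and $\alpha\downarrow m(H)$, and arguing likewise for $Q$, we get \eqref{helly}.

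This proves $P(H)\le dQ(H)$ if $m(H)<m$. Suppose that $m(H)=m$, so that $q=Q(H)\ge1/(d+1)$. If also $m(H^c)=m$, then $P(H)\le1-m\le d/(d+1)\le dq$. Otherwise \eqref{helly} gives $1-q\le d(1-P(H))$, and $P(H)\le(d-1+q)/d\le dq$.

Adding $P(H)\le dQ(H)$ and $Q(H^c)\le dP(H^c)$ gives $(d+1)(P(H)-Q(H))\le d-1$, and $P$ and $Q$ can be interchanged. In the symmetric case, pass to the complement if necessary, so that $0\notin H$. Then $P(H),Q(H)\le1/2$, and the first inequality bounds their difference by $(1-1/d)/2$.

The extremal example is carried by rays, like the measure of \citet{Nagy2020}. Let $v_0,\dots,v_d$ span $\R^d$ and sum to zero. Let $P$ be the law of $X=\xi v_I$, where $I$ is uniform on $\{0,\dots,d\}$, and $\xi$ is independent of $I$ with $\PP(\xi>t)=1/(1+t)$ for $t\ge0$. Every $x$ is uniquely of the form $\sum_ic_iv_i$ with $\min_ic_i=0$. Put $r=r(x)=\max_ic_i$. Since $-x=\sum_i(r-c_i)v_i$, we have $r(-x)=r(x)$.

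As $u$ runs over $\R^d\setminus\{0\}$, the vector with entries $a_i=u\tr v_i$ runs over all non-zero vectors with sum zero. With $s=\sum_i(a_i)_+$ we have $u\tr x\le rs$, and therefore
\[ \PP\left(u\tr X\ge u\tr x\right)\ge\frac1{d+1}\sum_{i\colon a_i>0}\frac{a_i}{a_i+rs}\ge\frac1{(d+1)(1+r)}. \]
For $x\ne0$, equality holds if $a_i=1$ at one index with $c_i=r$, $a_i=-1$ at one index with $c_i=0$, and $a_i=0$ elsewhere. For $x=0$, it holds for $(a_0,\dots,a_d)=(d,-1,\dots,-1)$. So $D(x;P)=1/((d+1)(1+r(x)))$ is even in $x$, and the law $Q$ of $-X$ has the same depth. For $(a_0,\dots,a_d)=(-d,1,\dots,1)$ and $H=\{y\colon u\tr y\ge0\}$, we get $P(H)=d/(d+1)$ and $Q(H)=1/(d+1)$.

For the symmetric case, let $J=(1-1/d,1)$. Consider two laws of a vector $V$ in $(0,1)^d$, both with uniform marginals. Under the first, $V$ is uniform on the set of points with exactly one coordinate in $J$. Under the second, $V$ is uniform on $J^d$ with probability $1/d$, and on $(0,1-1/d)^d$ otherwise. Mix each law with the uniform distribution on $(0,1)^d$, giving the latter a weight $\varepsilon>0$. Put $U_i=(1\pm V_i)/2$ with independent fair signs.

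The two resulting copulas are symmetric, with densities bounded away from zero and infinity. For all small $\beta$, Theorem~\ref{main}(ii) turns them into distributions $P$ and $Q$ with the same depth and marginals. Here $|X_i|^\beta=V_i/(1-V_i)$. As the $V_i$ are almost surely distinct, $|\sum_iX_i|^\beta\to\max_iV_i/(1-V_i)$ almost surely as $\beta\to0$. The probability of the halfspace $\{y\colon\sum_iy_i\ge(d-1)^{1/\beta}\}$ thus tends to $\frac12\PP(\max_iV_i\in J)$. This limit is at least $(1-\varepsilon)/2$ for $P$, and at most $(1/d+\varepsilon)/2$ for $Q$. Let $\varepsilon\to0$.
\end{proof}

We close with remarks on the assumptions of Theorem~\ref{main}(i). Compactness cannot be dropped. No single $F$ serves all Gaussian copulas, because $X_1-X_2\to0$ in probability as $R_{12}\to1$, contrary to \eqref{peak}. Symmetry cannot be dropped either. For an absolutely continuous copula, \eqref{cube} at $x=0$ forces $\PP(U_1>U_2)=1/2$. This fails for $U_2=U_1+\xi$ modulo $1$, if $\xi$ is independent of $U_1$ and has a positive density on $(0,1)$ with mean other than $1/2$.

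In the plane, the condition on the support is necessary. The derivation of \eqref{necessary} did not use normality. Applied to $X/t$ with $\varepsilon\to0$, it shows that $X_2$ is unbounded on $\{|X_1|\le t\}$ for every $t>0$, and the coordinates can be interchanged. Thus a symmetric, absolutely continuous bivariate copula satisfies \eqref{cube} for some $F\in\mathcal F$ if and only if it is regular. We do not know whether any two copulas with positive densities, symmetric or not, can be given marginals under which their depths coincide.

\end{document}
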